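# Dimension-Free Guarantees for Boosting Small Additive Rule Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule boosting aims at additive rule ensembles that are both accurate and small. However, general guarantees for greedy fitting either depend on the weights of the competing model or require eigenvalue conditions that rules violate. They do not say how many rules are needed, in high dimension, to match the best ensemble of a given size. Here we answer this question for discrete inputs, each of which takes each of its values with probability at least $p$ given all the others. Every distribution of discrete inputs has this property after a small random perturbation. We prove that the expected training risk of corrective orthogonal boosting is within $\varepsilon\operatorname{Var}f^*(X)$ of the risk of any $k$-rule ensemble $f^*$ after $k^{O(\log(1/p))}/\varepsilon$ rounds. This holds regardless of the number of inputs, the lengths of the rules and the size of their weights. The exponent is optimal up to a constant factor. The proof rests on a structure theorem: every combination of $k$ rules can be rewritten exactly with $O(k^6)$ rules among which there is only polynomial cancellation.

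## 1 Introduction

An **additive rule ensemble** is a function
$$
f(x)=\sum_{i=1}^k\beta_iq_i(x),
$$
where each **rule** $q_i$ is the indicator of an axis-parallel box and the **weights** $\beta_i$ are real numbers. A person can read such a model as long as it has few rules. The goal of rule learning is therefore a good trade-off between risk and size.

Boosting builds an ensemble one rule at a time (Dembczyński et al., 2010; Boley et al., 2021). Yang et al. (2024) proposed corrective orthogonal boosting, which refits all weights in every round and selects each rule with this refitting in mind. They proved an optimality property of a single round and observed improved trade-offs in experiments. This leaves open how the trade-off compares with the best possible one: if some ensemble of $k$ rules has low risk, how many rules does boosting need to match it?

General results on greedy fitting do not settle this. One group assumes positive sparse eigenvalues or restricted strong convexity (Das and Kempe, 2011; Elenberg et al., 2018). These assumptions fail for rules, because a box is the sum of its two halves. Another group bounds the number of rounds through an $\ell_1$ norm of the competitor's weights (DeVore and Temlyakov, 1996; Barron et al., 2008; Shalev-Shwartz et al., 2010). But overlapping rules can carry large weights that almost cancel, so a small ensemble need not have a small norm. Cutting the input space along all thresholds removes the cancellation at the price of up to $(2k+1)^d$ cells for $d$ inputs.

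Related conditioning problems have been studied elsewhere. Kelner et al. (2023) introduced $\ell_1$-representations, which are dictionaries in which every sparse predictor has small normalized $\ell_1$ norm. They constructed them for covariance matrices with few outlying eigenvalues. Awasthi et al. (2013) learn sparse polynomials under the distributions considered here, using membership queries and an assumed bound on the coefficients. Chen and Moitra (2019) learn mixtures of $k$ subcubes, with constants that are superexponential in $k$. The closest polynomial bound arises in noisy population recovery, where it was proved by De et al. (2016), improving on Wigderson and Yehudayoff (2012) and Lovett and Zhang (2015). That problem has independent noise and a fixed tensor basis, so coefficients are unique. In our problem the inputs are dependent, and a good representation has to be found among many.

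Here we show that cancellation can always be reduced to a polynomial amount, provided that no input is nearly determined by the others (Theorem 1). It follows that boosting needs only polynomially more rules than the best ensemble, in every dimension (Theorem 2 and Corollary 3). We also show that the degree of the polynomial has the right order (Theorem 4). Section 2 fixes the setting, Section 3 presents these results, and Section 4 discusses their limits. Full proofs are in the appendix.

## 2 Rule Boosting

Inputs take values in $[B]^d$, where $[B]=\{1,\dots,B\}$ and $B\ge2$. This covers binary, ordinal and binned numerical inputs. A rule is a product of $d$ nonempty intervals, which we identify with its indicator. Its **length** is the number of intervals different from $[B]$, and $\mathcal Q_L$ is the set of rules of length at most $L$. We count the constant background rule among the $k$ rules of an ensemble and assume $k\ge2$. As in Yang et al. (2024), the **complexity** $C(f)$ is the number of other rules plus their total number of threshold conditions. Logarithms are to base 2.

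The **risk** is $R(f)=\mathbf E\,l(f(X),Y)$, and $R_n$ is its empirical version on $n$ independent examples. The loss is convex in its first argument and has an $H$-Lipschitz derivative. This includes the squared loss ($H=2$) and the logistic loss ($H=1/4$). We write $\|\cdot\|$ for the $L^2$ norm under the distribution $\mu$ of $X$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product.

**Corrective orthogonal boosting.** Let $W_t$ be the span of the background rule and the first $t$ selected rules. The model $f^{(t)}$ minimizes $R_n$ over $W_t$, and we assume that the minimum is attained. Let $g$ be the vector of loss derivatives at $f^{(t)}$, and let $q_\perp$ be the part of $q$ that is empirically orthogonal to $W_t$. The next rule is chosen from $\mathcal Q_L$ according to
$$
\operatorname{obj}(q)=|\langle g,q\rangle_n|\,/\,\|q_\perp\|_n,\qquad 0/0=0 .
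$$
This is the method of Yang et al. (2024) without regularization and with the offset refitted like every other weight. We allow inexact search: the selected rule must attain a fraction $\theta\in(0,1]$ of the maximal objective value.

**Smooth inputs.** A strictly positive measure $\mu$ on $[B]^d$ is **$p$-smooth** if, for all $x$ and $j$,
$$
\mu(x)\ \ge\ p\sum_{b\in[B]}\mu(x_1,\dots,x_{j-1},b,x_{j+1},\dots,x_d). \tag{1}
$$
This forces $p\le1/B\le1/2$. For binary inputs it is the local smoothness of Awasthi et al. (2013). Independent inputs with equally likely bins have $p=1/B$, but (1) also permits strong dependence. In particular, take an *arbitrary* distribution on $[B]^d$ and, independently with probability $\rho$, replace each input by a uniformly random value. The result is $(\rho/B)$-smooth.

## 3 Competing with the Best Small Ensemble

Throughout, $\mu$ is $p$-smooth and $c_p=1000\log(1/p)$. We have not optimized the constant.

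### 3.1 Removing Cancellation

The cancellation in a representation $f=\sum_q\gamma_qq$ is the ratio of $\sum_q\|\gamma_qq\|$ to $\|f\|$. Our main result bounds this ratio after a change of rules.

**Theorem 1.** *For any rules $u_1,\dots,u_k$ there is a set $\mathcal R$ of at most $4k^6$ rules such that every $f\in\operatorname{span}\{u_1,\dots,u_k\}$ has a representation*
$$
f=\sum_{q\in\mathcal R}\gamma_qq\qquad\text{with}\qquad\sum_{q\in\mathcal R}|\gamma_q|\,\|q\|\ \le\ k^{c_p}\,\|f\| .
$$
*Each rule in $\mathcal R$ differs from some $u_i$ in at most $18\log k$ inputs.*

In the terminology of Kelner et al. (2023), the rules form an $\ell_1$-representation of their own sparse combinations. Taking the inner product with $f$ also shows that every nonzero $k$-rule ensemble has absolute cosine at least $k^{-c_p}$ with a single rule.

*Proof sketch.* We expand $f$ one input at a time. At each step we use a basis that consists of one popular interval and further random intervals. The coefficient of each further interval involves at most two thirds of the current rules. The coefficient of the popular interval loses each deviating rule with probability $1/2$. Hence only polynomially many terms survive.

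The main work is to bound a coefficient without losing a constant factor per input. When a fraction $\alpha$ of the rules deviates from the popular interval, the side terms cost a high power of $\alpha$. We show that the main term gains a multiple of $\alpha^2$, either through a smaller norm or by eliminating some rules. A weighted count of the rules makes this argument work for dependent inputs. ∎

Branching on minorities to obtain logarithmic depth is an idea used by Wigderson and Yehudayoff (2012). Choosing a separate basis at each node is familiar from expansions of switching functions (Davio et al., 1978). The new ingredients are the random bases and the coefficient bound of Proposition 5.

### 3.2 Risk versus Complexity

Combining Theorem 1 with the standard analysis of corrective greedy methods gives the following guarantee for every sample size.

**Theorem 2.** *Let $f^*$ be any ensemble of $k$ rules of length at most $L^*$, and let $\sigma^2=\operatorname{Var}f^*(X)$. If $L\ge\min\{d,\ L^*+18\log k\}$, then for all $n,t\ge1$,*
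$$
\mathbf E\,R_n(f^{(t)})\ \le\ R(f^*)+\frac{2H\,k^{2c_p}\sigma^2}{\theta^2\,t}. \tag{2}
$$
*If the loss is also 1-Lipschitz, then (2) holds for every $L$ after adding $k^{c_p}\sigma e^{-pL/2}$ to its right-hand side.*

For the logistic loss and fixed $p$ and $\sigma$, rules of length $O(\log(k/\varepsilon))$ therefore suffice for excess risk $\varepsilon$, however long the rules of $f^*$ are. Even exhaustive search then examines only $(dB)^{O(\log(k/\varepsilon))}$ rules per round.

The bound carries over to prediction risk and to the complexity measure $C$.

**Corollary 3.** *Consider the squared loss with $|Y|\le1$ and $\theta=1$, and let $s\ge2$ and $0<\varepsilon<1$. There are choices of $L$ and $t$ such that, for $n\ge s^{O(\log(1/p))}\varepsilon^{-3}\log(2d/\varepsilon)$,*
$$
C(f^{(t)})\le\frac{s^{O(\log(1/p))}}{\varepsilon}
\qquad\text{and}\qquad
\mathbf E\,R(\bar f^{(t)})\le\inf_{C(f^*)\le s}R(f^*)+\varepsilon ,
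$$
*where $\bar f^{(t)}$ is $f^{(t)}$ clipped to $[-1,1]$.*

### 3.3 Optimality of the Exponent

The exponent must grow as $p$ decreases, even for independent inputs and exact rule search.

**Theorem 4.** *Let $p\le1/4$ and let $k\ge2$ be a power of two. There are independent $p$-smooth binary inputs, a target $Y$ and a nonconstant $k$-rule ensemble $f^*$ with the following property. For the squared loss with $\theta=1$ and $L=d$, and for all*
$$
t\ \le\ \frac p{16}\,k^{\frac12\log(1/p)-2},
$$
*we have $\liminf_{n\to\infty}\mathbf E\,R_n(f^{(t)})\ge R(f^*)+\frac12\operatorname{Var}f^*(X)$. The same holds for the prediction risk.*

*Proof sketch.* A product of $\log k$ disjunctions, each of about $p^{-1/2}$ rare events, expands into $k$ rules but is almost uncorrelated with every single rule. We add many narrow spikes on separate inputs, and boosting selects all of them first. ∎

Thus the best possible exponents in Theorems 1 and 2 are $\Theta(\log(1/p))$ as $p\to0$. In particular, without an assumption on the inputs, no bound in terms of $k$ alone exists.

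## 4 Conclusion

Under smooth input distributions, the risk/complexity trade-off of orthogonal boosting is polynomially related to the optimal one, and the dimension does not enter the relation.

Several limits remain. The constants are too large to guide the choice of $t$ in practice. The guarantee assumes a rule search with a known approximation factor, which we have not established for beam search. When smoothness comes from added noise, all risks refer to the perturbed distribution. Finally, the proof of Theorem 2 applies equally to corrective boosting with the standard objective $|\langle g,q\rangle_n|/\|q\|_n$. Whether the orthogonal objective achieves a better dependence on $\varepsilon$ under smooth inputs is left open.

## A Full Proofs

### A.1 Cuts on One Input

Every interval in $[B]$ has the form $(e,e']$ with **boundaries** $0\le e<e'\le B$. For $h:[B]\to\mathbb R$, put $h(0)=h(B+1)=0$ and define the **jump** $J_eh=h(e)-h(e+1)$. A **cut** is a functional
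$$
\varphi=\sum_{e=0}^B\xi(e)J_e,\qquad \xi:\{0,\dots,B\}\to\{0,1\}.
$$
Call a functional **ternary** if it has the form $h\mapsto\sum_ba_bh(b)$ with all $a_b\in\{0,\pm1\}$. Jumps are cuts, and cuts are ternary, with $a_b=\xi(b)-\xi(b-1)$. On an interval, a cut takes the value $\varphi((e,e'])=\xi(e')-\xi(e)\in\{0,\pm1\}$.

A **random cut for** $I=(e_1,e_2]$ has $\xi(e_1)=0$, $\xi(e_2)=1$ and independent fair bits elsewhere. It satisfies
$$
\varphi(I)=1,\qquad \Pr[\varphi(U)\ne0]=\tfrac12\quad\text{for every interval }U\ne I. \tag{3}
$$
For such a cut, let $v_e=1_{(0,e]}-1_{(0,e_1]}-\xi(e)1_I$. Then $v_{e_1}=v_{e_2}=0$, and every other $v_e$ is plus or minus the indicator of an interval. Since $h=\sum_e(J_eh)1_{(0,e]}$ and $\sum_eJ_eh=0$,
$$
h=\varphi(h)\,1_I+\sum_{e\ne e_1,e_2}(J_eh)\,v_e. \tag{4}
$$

Given intervals with nonnegative weights of total $M$, the weight of a boundary is the total weight of the intervals that have it as an endpoint. The **popular interval** $I$ lies between the two heaviest boundaries, with ties broken in a fixed way. The boundary weights sum to $2M$. So if the intervals different from $I$ have total weight $\alpha M$, then
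$$
\text{every boundary other than those of $I$ has weight at most }\min\{\alpha,2/3\}\,M. \tag{5}
$$

### A.2 Bounding One Coefficient

Let $\nu$ be a $p$-smooth measure, not necessarily normalized, and let $q=\prod_jS_j$ be a rule. Let $\Phi=\varphi_1\otimes\dots\otimes\varphi_d$ be a product of fixed cuts. For an interval $U$ and a value $b$, put
$$
w_j(U,b)=\begin{cases}1&\text{if } b\in U,\\ 1.1&\text{if } b\notin U\text{ and }\varphi_j(U)\ne0,\\ 0.9&\text{if } b\notin U\text{ and }\varphi_j(U)=0.\end{cases}
$$
For a finite family of rules $u_i=\prod_jU_{ij}$, with repetitions allowed, define
$$
\Psi=\sum_i\mathbf E_{X\sim\nu(\cdot\mid q)}\prod_{j=1}^dw_j(U_{ij},X_j),
\qquad
N_\nu(f)^2=\frac1{\nu(q)}\sum_xf(x)^2\nu(x).
$$

**Proposition 5.** *Let $r=50\log(1/p)$. Every $f$ in the span of the $u_i$ satisfies $|\Phi(f)|\le\Psi^rN_\nu(f)$.*

*Proof.* We use induction on $d$. The claim is trivial if $f=0$, so assume $N_\nu(f)=1$. For $d=0$ we have $|\Phi(f)|=1$, and $\Psi\ge1$ is the size of the family.

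Let $d\ge1$. Write $x=(b,x')$, $q=S\times q'$, $u_i=U_i\times u_i'$, $\Phi=\varphi\otimes\Phi'$ and $w=w_1$. Let $\nu_b=\nu(b,\cdot)$, $\nu_S=\sum_{b\in S}\nu_b$ and $\bar\nu=\sum_{b\in[B]}\nu_b$. By (1), the measures $\nu_b$ and $\nu_S$ are $p$-smooth and lie between $p\bar\nu$ and $\bar\nu$. Their norms $N$ are taken relative to $q'$. Define
$$
n_b^2=\frac{\sum_{x'}f(b,x')^2\nu_b(x')}{\nu(q)}\quad(b\in[B]),
\qquad
\pi_b=\frac{\nu_b(q')}{\nu(q)}\quad(b\in S),
$$
$$
m_{ib}=\mathbf E_{X\sim\nu(\cdot\mid q)}\Big[1_{\{X_1=b\}}\prod_{j\ge2}w_j(U_{ij},X_j)\Big],
\qquad m_i=\sum_{b\in S}m_{ib},\qquad M=\sum_im_i .
$$
Then $\sum_bn_b^2=1$ and $\sum_{b\in S}\pi_b=1$. Smoothness gives $\pi_b\ge p$ and $m_{ib}\ge p\,m_i$ for $b\in S$. Moreover,
$$
\Psi=\sum_i\sum_{b\in S}w(U_i,b)\,m_{ib}\in[0.9M,\ 1.1M].
$$

For $b\in S$ we have $N_{\nu_b}(f(b,\cdot))=n_b/\sqrt{\pi_b}$. Let $\nu'$ be $\nu_S$ or one of the $\nu_b$. Then $\nu'\le\nu_{b'}/p$ for every $b'\in[B]$, and $\nu'(q')\ge p\,\nu(q)$. Hence, for every ternary $\psi$ applied to the first input,
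$$
N_{\nu'}(f(b',\cdot))\le n_{b'}/p,\qquad N_{\nu'}(\psi f)\le B/p\le p^{-2}. \tag{6}
$$
The function $\psi f$ lies in the span of those $u_i'$ with $\psi(U_i)\ne0$. The induction hypothesis for $\nu_S$ and for $\nu_b$, $b\in S$, therefore gives
$$
|\Phi'(\psi f)|\le\Big(\sum_{i:\,\psi(U_i)\ne0}m_i\Big)^rN_{\nu_S}(\psi f), \tag{7}
$$
$$
|\Phi'(\psi f)|\le K_b(\psi)^rN_{\nu_b}(\psi f),\qquad K_b(\psi)=\frac1{\pi_b}\sum_{i:\,\psi(U_i)\ne0}m_{ib}. \tag{8}
$$

**The side terms.** Let $I=(e_1,e_2]$ be the popular interval for the $U_i$ with weights $m_i$, and let $\alpha M=\sum_{i:U_i\ne I}m_i$. Call $\psi$ *admissible* if it is ternary and $\psi(I)=1$. For admissible $\psi$, the functional $\chi=\varphi-\varphi(I)\psi$ vanishes on $I$. By (4), $\chi=\sum_{e\ne e_1,e_2}\chi(v_e)J_e$, where $|\chi(v_e)|\le2B$. Applying (5), (6) and (7) to these jumps yields
$$
|\Phi'(\chi f)|\le2B^2p^{-2}\Big(\frac{\min\{\alpha,2/3\}}{0.9}\Big)^r\Psi^r
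\le4.4\,p^{-4}\alpha^2(3/4)^r\,\Psi^r .
$$
Since $(3/4)^r\le p^{20}$ and $p\le1/2$, we obtain
$$
|\Phi(f)|\le|\varphi(I)|\,|\Phi'(\psi f)|+p^{13}\alpha^2\Psi^r .
$$
This finishes the proof if $\varphi(I)=0$. Assume $|\varphi(I)|=1$. It remains to find an admissible $\psi$ with
$$
|\Phi'(\psi f)|\le(1-p^{13}\alpha^2)\,\Psi^r. \tag{9}
$$

**The main term.** We choose an admissible $\psi_b$ for each $b\in S$ and average. If $|\Phi'(\psi_bf)|\le K_b^rN_b$ for nonnegative numbers $K_b$ and $N_b$, the weighted AM–GM inequality gives
$$
\min_b|\Phi'(\psi_bf)|\le\Big(\sum_b\pi_bK_b\Big)^r\prod_bN_b^{\pi_b}
\le\Big(\sum_b\pi_bK_b\Big)^r\Big(\sum_b\pi_bN_b^2\Big)^{1/2}. \tag{10}
$$
Write $\mathrm{ev}_b$ for evaluation at $b$.

*Case 1: $S\not\subseteq I$.* Put $\Psi_b=\pi_b^{-1}\sum_iw(U_i,b)m_{ib}$, so that $\sum_b\pi_b\Psi_b=\Psi$.

For $b\in S\cap I$, take $\psi_b=\mathrm{ev}_b$. Then $K_b(\psi_b)\le\Psi_b$, and (8) gives $|\Phi'(\psi_bf)|\le\Psi_b^r\,n_b/\sqrt{\pi_b}$.

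For $b\in S\setminus I$ we have $w(I,b)=1.1$. By (3), a random cut $\psi$ for $I$ satisfies
$$
\mathbf E\,K_b(\psi)=\frac1{\pi_b}\Big(\sum_{i:U_i=I}m_{ib}+\frac12\sum_{i:U_i\ne I}m_{ib}\Big)\le\frac{\Psi_b}{1.1}.
$$
Let $\psi_b$ be an outcome with $K_b(\psi_b)\le\Psi_b/1.1$. As $1.1^{-r}\le p^6$, inequalities (6) and (8) give $|\Phi'(\psi_bf)|\le\Psi_b^r/4$.

Let $v=\sum_{b\in S\setminus I}\pi_b\ge p$. Using $y\le\exp((y^2-1)/2)$, we get $\prod_{b\in S\cap I}(n_b/\sqrt{\pi_b})^{\pi_b}\le e^{v/2}$. The first inequality in (10) now bounds the minimum by $e^{v/2}4^{-v}\Psi^r\le(1-p/2)\Psi^r$. This proves (9).

*Case 2: $S\subseteq I$.* Put
$$
V=\sum_i\sum_{b\in S\setminus U_i}m_{ib},\qquad \eta^2=\sum_{b\notin S}n_b^2,\qquad\delta=p^4\alpha .
$$
Note that $\Psi\ge M-0.1V$. All $\mathrm{ev}_b$ with $b\in S$ are admissible, and $\sum_b\pi_bK_b(\mathrm{ev}_b)=M-V\le\Psi-0.9V$. By (8) and (10),
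$$
\min_{b\in S}|\Phi'(\mathrm{ev}_bf)|\le(\Psi-0.9V)^r(1-\eta^2)^{1/2}.
$$
This proves (9) if $0.9V\ge\delta\Psi$, which includes the case $\alpha=0$. It also proves (9) if $\eta\ge p\delta/2$, because then $\eta^2/2\ge p^{13}\alpha^2$. Assume that neither condition holds.

There are at most $B^2\le p^{-2}$ intervals, so some $U\ne I$ satisfies
$$
m(U):=\sum_{i:U_i=U}m_i\ \ge\ p^2\alpha M\ \ge\ \frac{\delta\Psi}{1.1\,p^2}.
$$
If $S\not\subseteq U$, then $0.9V\ge0.9\,p\,m(U)\ge\delta\Psi$, which we have excluded. Thus $S\subseteq U\cap I$. Choose $b'$ in the symmetric difference of $U$ and $I$, so that $b'\notin S$. For $b\in S$, put
$$
\psi_b=\begin{cases}\mathrm{ev}_b-\mathrm{ev}_{b'}&\text{if }b'\in U\setminus I,\\ \mathrm{ev}_{b'}&\text{if }b'\in I\setminus U.\end{cases}
$$
These functionals are admissible and vanish on $U$. Since $m(U)\ge3\delta\Psi$ and $0.1V\le\delta\Psi/9$,
$$
\sum_b\pi_bK_b(\psi_b)\le M-m(U)\le\Psi+0.1V-m(U)\le(1-\delta)\Psi .
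$$
By (6), $N_{\nu_b}(\psi_bf)\le n_b/\sqrt{\pi_b}+\eta/p$. The $\pi$-weighted root mean square of these norms is therefore at most $1+\delta/2$. Now (10) bounds the minimum by
$$
(1-\delta)^r(1+\delta/2)\,\Psi^r\le(1-\delta/2)\,\Psi^r,
$$
which proves (9). ∎

### A.3 Proof of Theorem 1

**The expansion.** Write $u_i=\prod_jU_{ij}$. We build a deterministic tree of depth $d$ whose nodes carry nonempty subsets of $[k]$, starting with $[k]$ at the root. Consider a node at depth $j-1$ with set $F$. Let $I=(e_1,e_2]$ be the popular interval of $(U_{ij})_{i\in F}$ with unit weights. The node has two kinds of children.

- Its *main child* carries $F$.
- For each $e\ne e_1,e_2$, a *side child* carries the set of $i\in F$ for which $e$ is an endpoint of $U_{ij}$, provided that this set is nonempty.

By (5), a side child carries at most $2|F|/3$ indices. Hence every path has at most $\log_{3/2}k\le2\log k$ side steps.

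At every node, independently, draw a random cut for its popular interval. For a leaf $\tau$, let $\Phi_\tau$ be the product of these cuts at the main steps of its path and of the jumps $J_e$ at the side steps. Applying (4) recursively gives
$$
f=\sum_\tau\pm\,\Phi_\tau(f)\,q_\tau \tag{11}
$$
for every $f$ in the span of the $u_i$. Here the rule $q_\tau$ uses the popular interval at each main step and the support of $v_e$ at each side step. Omitted side children contribute zero, because the function at a node is spanned by the remaining factors of the rules in its set.

Call $\tau$ *active* if $\Phi_\tau(u_i)\ne0$ for some $i$. Only active leaves contribute to (11). Let $F_\tau$ be the set at $\tau$. For $i\in F_\tau$, let $D_{\tau i}$ count the main steps at which $U_{ij}$ differs from the popular interval. By (3),
$$
\Pr[\Phi_\tau(u_i)\ne0]=2^{-D_{\tau i}}\quad(i\in F_\tau),\qquad \Phi_\tau(u_i)=0\quad(i\notin F_\tau).
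$$

**Counting.** We claim that
$$
Z:=\sum_\tau\sum_{i\in F_\tau}2^{-D_{\tau i}/2}\le k^6. \tag{12}
$$
Fix $i$ and a node whose set $F$ contains $i$. Consider the sum for this $i$ over the leaves below the node, counting only the steps below it. We show by induction on $|F|$ that this sum is at most $|F|^5$.

If $|F|=1$, there are no side children and no mismatches, so the sum is 1. Otherwise follow the main children down to a leaf, which contributes at most 1. Side children containing $i$ occur only at mismatches of $i$, and there are at most two per mismatch. The sum is therefore at most
$$
1+\sum_{a\ge0}2^{-a/2}\cdot2\,(2|F|/3)^5\le1+0.9|F|^5\le|F|^5 .
$$
Summing over $i$ proves (12).

**Choosing the cuts.** Let $\bar q_\tau$ be the rule that uses the popular interval at the main steps of $\tau$ and $[B]$ at the side steps. It is deterministic and contains $q_\tau$. Let $\Psi_\tau$ be the quantity of Section A.2 for $\mu$, $\bar q_\tau$, $\Phi_\tau$ and $u_1,\dots,u_k$.

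Fix $x\in\bar q_\tau$ and $i$. At a main step $j$, either $x_j\in U_{ij}$ or $U_{ij}$ differs from the popular interval. In both cases $w_j(U_{ij},x_j)$ has mean 1, by (3). These factors are independent, and each side step contributes a factor of at most $1.1$. Thus
$$
\mathbf E\,\Psi_\tau\le k\cdot1.1^{\log_{3/2}k}\le k^2 .
$$

Each of the following events has probability at most $1/4$.

1. *More than $4k^6$ leaves are active.* The expected number of active leaves is at most $Z$, so Markov's inequality applies.
2. *Some pair has $\Phi_\tau(u_i)\ne0$ and $D_{\tau i}>D_0:=4+12\log k$.* A union bound gives probability at most $2^{-D_0/2}Z\le1/4$.
3. *Some active leaf has $\Psi_\tau>16k^{14}$.* The probability of an intersection of two events is at most the geometric mean of their probabilities. With Markov's inequality, the union bound is at most $\sum_\tau\Pr[\tau\text{ active}]^{1/2}/(4k^6)\le Z/(4k^6)\le1/4$.

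Fix cuts for which none of these events occurs, and let $\mathcal R$ consist of the $q_\tau$ with $\tau$ active. Each of them differs from some $u_i$ in at most $D_0+2\log k\le18\log k$ inputs. For active $\tau$, Proposition 5 gives
$$
|\Phi_\tau(f)|\,\|q_\tau\|\le|\Phi_\tau(f)|\sqrt{\mu(\bar q_\tau)}\le(16k^{14})^r\|f\| .
$$
The sum over the active leaves is at most $k^{8+18r}\|f\|\le k^{c_p}\|f\|$. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

We first recall the standard greedy argument (Barron et al., 2008; Shalev-Shwartz et al., 2010). Let $f^\circ=\gamma_0+\sum_q\gamma_qq$ use rules in $\mathcal Q_L$. Put $A_n=\sum_q|\gamma_q|\|q\|_n$ and $\Delta_t=R_n(f^{(t)})-R_n(f^\circ)$.

Optimality of $f^{(t)}$ gives $g\perp W_t$. By convexity and $\|q_\perp\|_n\le\|q\|_n$,
$$
\Delta_t\le\langle g,f^{(t)}-f^\circ\rangle_n=-\sum_q\gamma_q\langle g,q\rangle_n\le A_n\max_{q\in\mathcal Q_L}\operatorname{obj}(q).
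$$
For the selected rule $q$, a step along $q_\perp$ lowers $R_n$ by at least $\operatorname{obj}(q)^2/(2H)$, and refitting does at least as well. So whenever $\Delta_t>0$,
$$
\Delta_{t+1}\le\Delta_t-\frac{\theta^2\Delta_t^2}{2HA_n^2}.
$$
The sequence $\Delta_t$ is nonincreasing. While it is positive, $1/\Delta_t$ grows by at least $\theta^2/(2HA_n^2)$ per round. Hence $\Delta_t\le2HA_n^2/(\theta^2t)$. If $f^\circ$ does not depend on the sample, Minkowski's inequality gives $\mathbf EA_n^2\le(\sum_q|\gamma_q|\|q\|)^2$, and therefore
$$
\mathbf E\,R_n(f^{(t)})\le R(f^\circ)+\frac{2H}{\theta^2t}\Big(\sum_q|\gamma_q|\|q\|\Big)^2. \tag{13}
$$

*Proof of Theorem 2.* Apply Theorem 1 to $f^*-\mathbf Ef^*(X)$, which lies in the span of the same $k$ rules and has norm $\sigma$. The new rules belong to $\mathcal Q_L$, so (13) with $f^\circ=f^*$ gives (2).

For the second claim, obtain $f^\circ$ by deleting the new rules of length greater than $L$. By (1), each of them has $\mu(q)\le(1-p)^L$. Thus
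$$
\mathbf E|f^*(X)-f^\circ(X)|\le\sum_{q\text{ deleted}}|\gamma_q|\|q\|\sqrt{\mu(q)}\le k^{c_p}\sigma e^{-pL/2}.
$$
For a 1-Lipschitz loss this bounds $R(f^\circ)-R(f^*)$, and (13) applies. ∎

*Proof of Corollary 3.* An ensemble with $C(f^*)\le s$ has $k\le s+1$ and $L^*\le s$. Take
$$
L=\lceil s+18\log(s+1)\rceil,\qquad t=\lceil32(s+1)^{2c_p}/\varepsilon\rceil .
$$
Then $C(f^{(t)})\le t(1+2L)$, as required. If $R(f^*)\le1$, then $\sigma\le2$, and (2) gives $\mathbf ER_n(f^{(t)})\le R(f^*)+\varepsilon/2$. If $R(f^*)>1$, this inequality holds because $R_n(f^{(t)})\le1$. Clipping does not increase $R_n$.

We use the following consequence of Theorems 9.1, 9.4 and 9.5 of Györfi et al. (2002). Let $\mathcal F$ consist of the clipped elements of $G$ vector spaces of dimension at most $V$, and let $|Y|\le1$. Then $\mathbf E\sup_{\mathcal F}|R-R_n|\le\varepsilon/2$ once $n\ge c\,(\log G+V\log(2/\varepsilon))/\varepsilon^2$, for an absolute constant $c$. Taking $V=t+1$ and $G=|\mathcal Q_L|^t\le(1+dB^2)^{Lt}$ completes the proof. ∎

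### A.5 Proof of Theorem 4

**The competitor.** Label the two input values 0 and 1. Let $k=2^m$ and $\ell=\lfloor p^{-1/2}\rfloor$. Let $x$ consist of $m$ blocks of $\ell$ independent bits, each equal to 1 with probability $p$. Define
$$
F(x)=\prod_{i=1}^m\Big(1-\prod_{j\in\text{block }i}(1-x_j)\Big),\qquad f^*=F-\mathbf EF .
$$
Expanding the product shows that $f^*$ has $k$ rules, including the background rule. A block contains a 1 with probability $\rho\in[\sqrt p/4,\sqrt p\,]$. Hence $\mathbf EF=\rho^m$ and $\sigma^2=\operatorname{Var}F\ge\rho^m/2$.

Let $q_x$ be a nonconstant rule on $x$, and let $\pi=\mathbf Eq_x\le1-p$. The ratio $(\mathbf E[Fq_x])^2/\pi$ factorizes over the blocks. If $q_x$ requires a 1 in a block, the corresponding factor is at most $p$. Otherwise it is at most $(\ell p)^2\le p$. Since also $(\mathbf EF)^2\le p^m$, we get $\operatorname{Cov}(F,q_x)^2\le p^m\pi$, and so
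$$
\frac{\operatorname{Cov}(F,q_x)^2}{\operatorname{Var}q_x}\le p^{m-1}=:\frac\kappa4. \tag{14}
$$

**The target.** Put $T=\lfloor\sigma^2/(2\kappa)\rfloor$. Since
$$
\frac{\sigma^2}{2\kappa}\ge\frac p{16}(4\sqrt p)^{-m}=\frac p{16}\,k^{\frac12\log(1/p)-2},
$$
it suffices to treat $t\le T$, and we may assume $T\ge1$. Add independent uniform bits $z\in\{0,1\}^D$, where $D$ is a large multiple of $T$. Choose points $z_1,\dots,z_T$ at pairwise Hamming distance $2D/T$, and call their indicators *spikes*. Let
$$
Y=f^*(x)+h(z),\qquad h(z)=\sqrt{\kappa2^D}\,\sum_{i=1}^T1_{\{z=z_i\}} .
$$
Then $R(f^*)=T\kappa\le\sigma^2/2$, whereas every function of $z$ alone has risk at least $\sigma^2$. We show that the first $T$ selected rules are spikes.

**The selections.** First let the algorithm use the true distribution. Suppose that it has selected only spikes so far, and that $T'\ge1$ spikes remain. The residual is $f^*+h_\perp$, and the algorithm maximizes
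$$
G(q)=\langle f^*+h_\perp,q\rangle^2/\|q_\perp\|^2 .
$$
For $q=q_xq_z$ with $\pi=\mathbf Eq_x$, independence gives
$$
G(q)=\frac{\big(\operatorname{Cov}(F,q_x)\,\mathbf Eq_z+\pi\langle h_\perp,q_z\rangle\big)^2}{\operatorname{Var}(q_x)\,\mathbf Eq_z+\pi^2\|(q_z)_\perp\|^2}\le\frac\kappa4+G(q_z), \tag{15}
$$
where the inequality follows from Cauchy–Schwarz and (14).

If $q_z$ is a remaining spike, the equality in (15) shows that $G(q)\to\pi\kappa$ as $D\to\infty$. This limit is $\kappa$ for constant $q_x$ and at most $(1-p)\kappa$ otherwise.

If $q_z$ is constant or a selected spike, then $G(q_z)=0$. For any other $q_z$, let $\Omega$ be the cube $\{0,1\}^D$ without the selected spikes. Suppose that $q_z$ contains $a$ points of $\Omega$, of which $j$ are spikes. Then $1\le a\le2^{D-1}$ and
$$
G(q_z)=\kappa\,\frac{(j-T'a/|\Omega|)^2}{a\,(1-a/|\Omega|)} .
$$
The following bounds hold uniformly in $q_z$ as $D\to\infty$.

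- If $j=0$, then $G(q_z)=o(1)$.
- If $j=1$, then $q_z$ also contains a neighbour of that spike. Hence $a\ge2$ and $G(q_z)\le\kappa/2+o(1)$.
- If $j\ge2$, then $a\ge2^{2D/T}-T$, and $G(q_z)=o(1)$.

By (15), $G(q)\le3\kappa/4+o(1)$ whenever $q_z$ is not a remaining spike. For a sufficiently large fixed $D$, the remaining spikes thus have strictly larger objective values than all other rules.

These are finitely many strict inequalities, and they persist under small changes of the distribution on the finite input space. With probability tending to one as $n\to\infty$, they hold for the empirical distribution. On that event, $f^{(t)}$ depends only on $z$ for all $t\le T$. Its prediction risk is then at least $\sigma^2$, and the smallest empirical risk among functions of $z$ converges to $\sigma^2$. Since $\sigma^2\ge R(f^*)+\sigma^2/2$, both claims follow. ∎
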